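# Smart Meter Privacy for Loads with Memory: The Exact Worst-Case Cost of Real-Time Operation at Low Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users with an alternative energy source (AES) can hide part of their demand from their smart meters. For demands that are independent and identically distributed (i.i.d.) over time, the least information leakage at a given average AES power is a rate-distortion function, and knowledge of future demands does not reduce it. We determine how far this identity can fail, at low leakage, for demands with an arbitrary known distribution. Fix the number of users and finite load alphabets, and suppose that a controller knowing all future demands leaks $r$ nats per slot. As $r\to0$, the worst-case leakage of the best real-time controller is $(\frac14+o(1))\,r\ln^2(1/r)$ at the same power. With $c>1$ times the power, $c$ fixed, it is $(\kappa(c)+o(1))\,r\ln(1/r)$, where $\kappa(c)=c\int_0^{1/c}dz/\ln(1/z)$. We also find the transition between these two laws. The upper bounds need no stationarity, and stationary ergodic binary loads attain them asymptotically. For real-valued loads of finite mean, the second law holds unchanged and the first holds up to a constant factor.

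## I. Introduction

The readings of a smart meter (SM) tell the utility provider (UP) which appliances are used and when. One defence is to draw part of the demand from an AES that the UP cannot observe. An energy management unit (EMU) then splits each demand between the grid and the AES.

Gómez-Vilardebó and Gündüz [1] studied this system for multiple users. They defined the *privacy-power function* as the least mutual information rate between demands and readings at a given average AES power. For loads that are i.i.d. over time, they showed that it equals the rate-distortion function of a one-sided distortion measure. They also observed that an EMU knowing the future would do no better. Real loads have memory, and time-correlated loads are the first open direction listed in [1].

Later work has mostly added storage. Giaconi, Gündüz and Poor [2] recovered the privacy-power function for i.i.d. loads with a renewable source and an infinite battery. Li, Khisti and Mahajan [3] gave a dynamic program for a battery under Markov demand. Arrieta, Esnaola and Effros [4] bounded the leakage of a battery system for arbitrary demands.

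With memory, the privacy-power function is a nonanticipative rate-distortion function in the sense of Gorbunov and Pinsker [5]. For finite Markov sources it can be approached by dynamic programming [6]. Additive bounds on the loss from causality are known under squared error, for Gaussian sources [7] and at high resolution [8]. These bounds do not cover the hard constraint that a reading never exceeds the demand. Moreover, a constant additive gap says little when the leakage is small, which is the regime that matters for privacy.

We ask how much more a real-time EMU must leak than an offline EMU that knows all demands in advance. For a fixed number of users and fixed finite alphabets, we find the worst case over all load distributions, including its leading constant, as the offline leakage $r$ tends to zero. The loss is a factor $\frac14\ln^2(1/r)$ at equal power. Any fixed percentage of extra power removes one logarithm, and no fixed multiple of the power removes the other. Thus the rate-distortion function determines the privacy of every load process up to logarithmic factors. We know of no earlier bound of this kind for the model of [1].

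Our policy compares two forecasts of what the offline EMU would do. One uses the demands, and the other uses only the policy's past outputs. Charging each surprise to the information it gives about a hidden benchmark is an idea from the halving algorithm [9] and from the analysis of posterior sampling [10]. The converse builds a load from superimposed codes [11] whose messages are repeatedly regrouped. An offline EMU can disclose the same messages throughout, while a real-time EMU must keep disclosing new ones.

Section II gives the model and the main theorems. Sections III and IV prove them for discrete and continuous loads. Section V evaluates the constants, and Section VI concludes.

## II. System Model

There are $N$ users. In slot $t$ their demands are $\mathbf X(t)\in\mathbb R_+^N$ and their SM readings are $\mathbf Y(t)$. The law of the load process is arbitrary and known. Logarithms are natural, and $h$ is the binary entropy function.

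**Definition 1.** A length-$n$ *offline policy* is a conditional law of $\mathbf Y^n$ given $\mathbf X^n$ with $0\le Y_i(t)\le X_i(t)$ for all $i,t$. It is a *real-time policy* if each $\mathbf Y(t)$ is a random function of $\mathbf X^t$ and $\mathbf Y^{t-1}$. Its leakage rate and average AES power are
$$I_n=\frac1nI(\mathbf X^n;\mathbf Y^n),\qquad P_n=\frac1n\sum_{t,i}\mathbb E[X_i(t)-Y_i(t)].$$

Real-time policies are the policies of [1]. They include mixtures that draw a parameter at the start, independently of the load. The leakage of a mixture is at most the average leakage of its components.

**Definition 2.** The *privacy-power function* $\mathcal I(P)$ is the infimum of $\limsup I_n$ over sequences of real-time policies with $\limsup P_n\le P$. The same infimum over offline policies is $\mathcal R(P)$.

Thus $\mathcal R$ is the information rate-distortion function for the distortion $x-y$ if $y\le x$, and $\infty$ otherwise. Always $\mathcal R\le\mathcal I$, with equality for i.i.d. loads [1].

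**Definition 3.** For given load alphabets and $c\ge1$, let
$$\Gamma_c(r)=\sup\{\mathcal I(cP):\ \mathcal R(P)<r\},$$
where the supremum is over all $P\ge0$ and all load processes on these alphabets.

Throughout, $L=\ln(1/r)$ and
$$\kappa(c)=c\int_0^{1/c}\frac{dz}{\ln(1/z)},\qquad c>1.$$

**Theorem 1.** *Fix $N$ and finite load alphabets, not all singletons. As $r\to0$,*
$$\Gamma_1(r)=\left(\tfrac14+o(1)\right)rL^2,\tag{1}$$
$$\Gamma_{1+r^\alpha}(r)=\big(\alpha(1-\alpha)+o(1)\big)\,rL^2\quad\text{for fixed }0<\alpha\le\tfrac12,\tag{2}$$
$$\Gamma_c(r)=\big(\kappa(c)+o(1)\big)\,rL\quad\text{for fixed }c>1.\tag{3}$$
*The lower bounds already hold for one user with a stationary ergodic binary hidden Markov load.*

**Theorem 2.** *Fix $N$ and allow all nonnegative real loads of finite mean. Then (3) still holds, and as $r\to0$,*
$$\left(\tfrac14-o(1)\right)rL^2\le\Gamma_1(r)\le(2+o(1))\,rL^2 .$$

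**Remark 1.** In both settings $\mathcal R(P)=0$ implies $\mathcal I(P)=0$. Knowledge of the future therefore never enlarges the set of powers at which the leakage rate is zero.

## III. Discrete Input Loads

We first analyse a rule for releasing one bit, and apply it sequentially to get the upper bounds in Theorem 1. We then construct the worst-case binary loads.

Fix $\beta\in(0,1/8]$. The letter $C$ and the $O(\cdot)$ terms denote bounds that may depend on $\beta$, $N$, the alphabets and a fixed $c$. They never depend on $r$, $n$, the threshold $b$ below, or the load distribution. We let $\beta\to0$ last.

### A. A Threshold Rule

Let $q$ be a random variable with finitely many values in $[0,1]$, and let $B$ be a bit with $\Pr(B=1\mid q)=q$. For a threshold $b\in(0,1]$, put
$$m=\mathbb E[q\mid q>0],\qquad p=\Pr(q\ge b),\qquad \eta=\mathbb E\big[(q/b)\mathbf 1\{q<b\}\big],$$
with $m=0$ if $q\equiv0$. The rule releases
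$$V=\begin{cases}\mathbf 1\{q>0\},& m\ge(1-\beta)b,\\ \mathbf 1\{q\ge b\},& m<(1-\beta)b\ \text{ and }\ p>\beta\eta^2,\\ 0,&\text{otherwise.}\end{cases}\tag{4}$$

Let $F=1$ if the first case applies, $\Pr(q=0)<\beta$ and $m\le1/4$. Let $F=0$ otherwise. Define
$$\psi_b(q)=\mathbf 1\{q\ge b\}-\beta(q/b)^2\mathbf 1\{q<b\},\qquad \lambda_b=-\ln\big(1-(1-2\beta)b\big).$$
Note that $\lambda_b\ge(1-2\beta)b$.

**Lemma 1.** *Let $G=I(V;B)$. For all $a,r\in(0,1]$,*
$$\mathbb EV\ge\mathbb E\psi_b(q),\tag{5}$$
$$H(V)\le G\Big[\frac Cb+\frac{\ln(1/a)}{\lambda_b}\Big]+a\Pr(q>0,B=0),\tag{6}$$
$$H(V)\le G\Big[\frac Cb+\frac{\ln(1/a)}{\lambda_b}+5\ln\frac1r\Big]+r+aF,\tag{7}$$
$$F\le3\,\mathbb E[V-\psi_b(q)]+\frac6b\,\mathbb E[q(1-q)].\tag{8}$$

*Proof.* In the first two cases of (4), $V\ge\psi_b(q)$ pointwise. In the third, Jensen's inequality gives $\mathbb E\psi_b(q)\le p-\beta\eta^2\le0$. This proves (5).

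For (6) and (7) we use
$$h(x)\le x\ln(e/x)\le x\ln(1/y)+y\qquad(y>0).\tag{9}$$
In the third case $H(V)=0$.

In the second case let $\mu=\mathbb E[q\mid q\ge b]\ge b$ and $x=\mathbb Eq/\mu$. Since $\mathbb Eq\le m$, we have $x\le1-\beta$. Since $\mathbb Eq=p\mu+b\eta$, we also have $x\le p+\eta\le2\sqrt{p/\beta}$. Keeping only the term $V=1$ in the mutual information gives
$$G\ge p\,D\big(\mathrm{Ber}(\mu)\,\|\,\mathrm{Ber}(x\mu)\big)\ge pb\,\big(\ln(1/x)-1+x\big).$$
The last factor decreases in $x\in(0,1)$. At $x=\min\{1-\beta,2\sqrt{p/\beta}\}$, its ratio to $\ln(e/p)$ is positive and continuous on $0<p\le1$, and tends to $1/2$ as $p\to0$. Hence $H(V)\le CG/b$.

In the first case let $\varepsilon=\Pr(q=0)$. If $\varepsilon\ge\beta$, keeping only the term $B=1$ gives $G\ge m(1-\varepsilon)\ln\frac1{1-\varepsilon}$. As $\ln\frac1{1-\varepsilon}\ge\beta$, (9) again gives $H(V)\le CG/b$.

It remains to treat the first case with $0<\varepsilon<\beta$. Put $\zeta=\Pr(B=0)=1-(1-\varepsilon)m$. Keeping only the term $V=0$ gives
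$$G\ge\varepsilon\ln(1/\zeta)\ge\varepsilon\lambda_b .$$
Now (9) with $y=a\zeta$ proves (6), because $\zeta=\varepsilon+\Pr(q>0,B=0)$. If $F=1$, (9) with $y=a$ proves (7). If $F=0$, then $m>1/4$ and $\ln(1/\zeta)\ge7/32$. So $\varepsilon\le5G$, and (9) with $y=r$ proves (7).

Finally, (8) follows from (5) when $F=0$. When $F=1$, we have $\Pr(q>0)\ge7/8$ and $\Pr(q>1/2)\le1/2$. Therefore
$$\tfrac38\le\Pr(0<q<b)+\Pr(b\le q\le\tfrac12)\le\mathbb E[V-\psi_b(q)]+\tfrac2b\,\mathbb E[q(1-q)].\qquad\blacksquare$$

### B. Achievability

Fix $n$ and an offline policy $\mathbf Y^*$ with $I_n\le r$. We construct a real-time policy of power at most $cP_n$. All bounds are uniform in $n$, so they pass to $\Gamma_c(r)$.

For each user, slot and pair of consecutive load levels $x'<x$, define
$$A=\mathbf 1\{X\ge x\},\qquad B=\mathbf 1\{Y^*>x'\},\qquad w=x-x'.$$
Then $B\le A$. This is the upward rounding of the output used in [1, Theorem 2]. There are $d$ such triples per slot. Number them $i=1,\dots,nd$ in time order, and write $A,B$ for the whole sequences. Then
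$$I(A;B)\le nr,\qquad P^*:=\frac1n\sum_iw_i\,\mathbb E[A_i-B_i]\le P_n .$$

Define the forecast
$$q_i=\Pr(B_i=1\mid A_1,\dots,A_i).$$
For a fixed threshold $b$, obtain $V_i$ by applying (4) to $q_i$, using the conditional law of $q_i$ given $V^{i-1}$.

By induction, $V^i$ is a function of $A^i$. Hence $\Pr(B_i=1\mid q_i,V^{i-1})=q_i$, and Lemma 1 applies conditionally on $V^{i-1}$. Moreover, $V_i=1$ implies $q_i>0$, which implies $A_i=1$.

Let each user draw from the grid its lowest load level plus $\sum w_iV_i$, summed over its bits in the current slot. This is a feasible real-time policy. Its power is $P(b)=\frac1n\sum_iw_i\mathbb E[A_i-V_i]$, and its leakage is at most $H_b:=\frac1nH(V^{nd})$.

The information terms in Lemma 1 share one budget:
$$\sum_iI(V_i;B_i\mid V^{i-1})\le I(V^{nd};B)\le I(A;B)\le nr.\tag{10}$$
Summing (6) therefore gives
$$H_b\le r\Big[\frac Cb+\frac{\ln(1/a)}{\lambda_b}\Big]+aK,\qquad K:=\frac1n\sum_i\mathbb E[A_i-B_i].\tag{11}$$

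*Proof of the upper bound in (3).* Take $\beta<c-1$ and draw $b$ uniformly from $[1-(1+\beta)/c,\,1]$. Pointwise,
$$A_i-\psi_b(q_i)\le(1+\beta)A_i\mathbf 1\{q_i<b\}.$$
The average of the right side over $b$ is at most $cA_i(1-q_i)=c(A_i-q_i)$. Since $q_i$ does not depend on $b$ and $\mathbb Eq_i=\mathbb EB_i$, (5) shows that the power is at most $cP^*$.

By (11) with $a=r$ and $K\le d$, the leakage is at most $rL\,\mathbb E[1/\lambda_b]+O(r)$. As $\beta\to0$, $\mathbb E[1/\lambda_b]\to\kappa(c)$. $\blacksquare$

*Proof of the upper bounds in (1) and (2).* Here $c=1$ or $c=1+r^\alpha$. Put $b_1=1-2\beta$. For all $q\in[0,1]$,
$$\int_0^{b_1}(\psi_b(q)-q)\,db\ge\beta q(1-q).\tag{12}$$
Indeed, for $q\ge b_1$ the integral is $b_1(1-q)$, and for $q<b_1$ it is at least $q(1-\beta-b_1)=\beta q$.

Define
$$D(b)=\frac1n\sum_i\mathbb E[V_i-\psi_b(q_i)]\ge0,\qquad S=\frac1n\sum_i\mathbb E[q_i(1-q_i)].$$
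For $u\in[0,\beta]$, (12) and $\psi_b(q_i)\le A_i$ give
$$\Phi(u):=\int_u^{b_1}(P^*-P(b))\,db\ \ge\ w_{\min}\Big[\int_u^{b_1}D(b)\,db+\beta S\Big]-uP^*.\tag{13}$$

A threshold drawn uniformly from $[u,b_1]$ uses power at most $cP^*$ exactly when
$$\Phi(u)+(c-1)(b_1-u)P^*\ge0.$$
By (13), this holds for $u\le\min\{\beta,(c-1)/2\}$. We use the largest $u\in[0,\beta]$ for which it holds.

If $u<\beta$, continuity forces equality, so $\Phi(u)\le0$. Then (13) yields
$$\int_u^{b_1}D(b)\,db+S\le Cu.\tag{14}$$
If $u=\beta$, (14) is trivial because $D$ and $S$ are bounded.

Let $\bar u=\max\{u,r\}$, with $r<\beta$. Let $T(b)$ be the expected number of steps per slot with $F=1$. By (8) and (14),
$$\int_{\bar u}^{b_1}T(b)\,db\le C\bar uL.$$
Apply (7) with $a=r/\bar u$, sum using (10), and integrate over $b$:
$$\int_{\bar u}^{b_1}H_b\,db\le\frac r{1-2\beta}\,\ln\frac{\bar u}r\,\ln\frac1{\bar u}+O(rL).$$
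Thresholds in $[u,\bar u]$ contribute at most $rd\ln2$. As $b_1-u\ge1-3\beta$, the leakage is at most
$$\frac r{(1-2\beta)(1-3\beta)}\,\ln\frac{\bar u}r\,\ln\frac1{\bar u}+O(rL).$$

The two logarithms sum to $L$, so their product is at most $L^2/4$. This gives (1). If $c=1+r^\alpha$, then $\bar u\ge r^\alpha/2$ for small $r$, and the product is at most $\alpha(1-\alpha)L^2+O(L)$. This gives (2). $\blacksquare$

**Remark 2 (multiple EMUs).** Suppose that the loads are binary, that each user has its own EMU, and that the meters are read in a fixed order. Each EMU sees only its present demand and all earlier readings. For fixed $c>1$, let
$$V_i=A_i\ \text{ if }\ \Pr(B_i=1\mid A_i=1,V^{i-1})\ge1-1/c,\qquad V_i=0\ \text{ otherwise}.$$
Then $\mathbb E[A_i-V_i]\le c\,\mathbb E[A_i-B_i]$. Whenever this rule passes the demand, it is the first case of (4) for $q=\Pr(B_i=1\mid A_i,V^{i-1})$ and $b=(1-1/c)/(1-\beta)$, with $\beta\le1/c$. By (6) and (10), an offline leakage of $r$ *per user* becomes at most $(1+o(1))\,rL/\ln c$ per user, uniformly in $N$.

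### C. Binary Input Loads: The Converse

It suffices to treat one user with loads in $\{0,1\}$, since the other users can be held constant and two load levels can be rescaled. Rounding the readings up loses nothing, so they are binary too. Write $|Y|$ for the number of ones in a word $Y$. The AES supplies $|X|-|Y|$, so we must show that a real-time policy with small leakage has small $\mathbb E|Y|$.

The basic load is the coordinatewise OR of $\ell$ codewords. The next lemma says that a policy can draw energy from the grid in two ways. It can identify some of the codewords, or it can pay for each unit separately.

**Lemma 2.** *Fix integers $\ell\ge1$, $s\ge2$ and $\delta\in(0,1)$, and put $\varepsilon=(1-\delta)^\ell$. For all large $\nu$ and every set $\mathcal W$ with $\ln|\mathcal W|\le\delta\nu/4$, there are codewords $\varphi(i,w)\in\{0,1\}^\nu$, for $i\le\ell$ and $w\in\mathcal W$, with the following properties.*

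*(a) For each $i$, the average of $|\varphi(i,w)|$ over $w$ is at least $\delta\nu-\nu^{2/3}$.*

*(b) Let $W$ be uniform on $\mathcal W^\ell$, let $X(W)=\bigvee_i\varphi(i,W_i)$, and let $Y\le X(W)$ be any random binary word. Put $W^1=W$. Draw replicas $W^2,\dots,W^s$ independently from the law of $W$ given $Y$, and let*
$$\mathcal E=\{i:\ W_i=W_i^m\text{ for some }m\ge2\}.$$
*Then*
$$\mathbb E|Y|\le\nu\,\mathbb E\min\{1,2\delta|\mathcal E|\}+\frac{I(W;Y)}\varepsilon+\frac\nu{s\varepsilon}.\tag{15}$$

*Proof.* Draw all code bits independently as $\mathrm{Ber}(\delta)$. With probability tending to one, (a) holds by Chebyshev's inequality. Also with probability tending to one, all weights are at most $2\delta\nu$, since Chernoff's bound for one codeword is $e^{-\delta\nu/3}$.

Fix a tuple $(w^1,\dots,w^s)$. Call $(m,i)$ *shared* if $w_i^m=w_i^{m'}$ for some $m'\ne m$. For a position $x$, let $Q_x$ be the set of $m$ such that no shared $(m,i)$ has $\varphi(i,w_i^m)_x=1$. Put
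$$U=\sum_x|Q_x|\,\mathbf 1\{X(w^m)_x=1\text{ for all }m\}.$$

Condition on the shared codewords, which determine the sets $Q_x$. The remaining codewords in the tuple have distinct indices, so they are independent. Each $m\in Q_x$ has $X(w^m)_x=1$ with probability at most $1-\varepsilon$, independently over $m$ and $x$. Since $e^\varepsilon(1-\varepsilon)\le1$, the mean of $e^{\varepsilon U}$ over the code is at most $2^\nu$.

By Markov's inequality, some code has the two weight properties and also satisfies $\mathbb E\,e^{\varepsilon U}\le e^\nu$ for a uniformly random tuple. Fix this code.

The replica tuple has entropy at least $sH(W\mid Y)$, so its divergence from the uniform law is at most $sI(W;Y)$. The Donsker–Varadhan inequality $\mathbb E_Pf\le D(P\|Q)+\ln\mathbb E_Qe^f$ gives
$$\varepsilon\,\mathbb EU\le sI(W;Y)+\nu .$$
Every replica satisfies $X(W^m)\ge Y$, and the replicas are exchangeable. Hence
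$$\mathbb EU\ge s\,\mathbb E\,\#\{x:Y_x=1,\ 1\in Q_x\}.$$
At most $\nu\min\{1,2\delta|\mathcal E|\}$ positions have $1\notin Q_x$. This proves (15). $\blacksquare$

**Parameters.** Let $r$ be small and $2\le l\le r^{-1/2}$. Put
$$\rho=(1-1/L)r,\qquad\sigma=L^{-2},\qquad\Lambda=L-\ln l-4\ln L,\qquad l_j=l(1-\sigma)^{j-1}.$$
Let $k$ be the least integer with $l_{k+1}\le1$, so that $k\le L^3$. Put $l'=l-l_{k+1}$ and, for $j\le k$,
$$\ell_j=\lceil l_j\rceil,\qquad\delta_j=1-e^{-\Lambda/\ell_j},\qquad\tau_j=(l_j-l_{j+1})/l'.$$
Then $\sum_j\tau_j=1$, $(1-\delta_j)^{\ell_j}=e^{-\Lambda}$ and $\delta_j\ell_j\le\Lambda$. Since $\Lambda\ge1$, we have $\delta_j\ge1/(4l_j)$. Therefore
$$\tau_j\delta_j\ge\sigma/(4l)\ge4\rho.\tag{16}$$

**The load.** Take a complete $M$-ary tree with leaves at level $1$ and root at level $k$. Each node of level $j$ holds $\ell_j$ *strands*.

- A strand at a leaf is one *atom*. The atoms, collectively $Z$, are independent and uniform on a set of size $e^\theta$.
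- At a node $v$ of level $j\ge2$, each child $v'$ receives an independent uniform injection $\pi_{v'}:[\ell_j]\to[\ell_{j-1}]$. Strand $i$ of $v$ is the concatenation, over the children $v'$, of strand $\pi_{v'}(i)$ of $v'$.

Let $\Pi$ denote all the injections, and let $W_v$ list the contents of the strands at $v$. Given $\Pi$, the contents of all strands of one level are independent and uniform.

Each node $v$ of level $j$ is given a time window of length $n_j=\lceil\tau_jM^{j-1}\theta/\rho\rceil$. The load in this window is $X(W_v)$, formed with the code of Lemma 2 for $(\ell_j,s,\delta_j)$. By (16), this code exists for large $\theta$.

The windows are arranged by increasing level. They form a block $X$ of length $n$, where $n\sim M^{k-1}\theta/\rho$ as $\theta\to\infty$. Level $j$ occupies a fraction of the block tending to $\tau_j$. Put
$$\Psi=\int_0^l(1-e^{-\Lambda/x})\,dx.$$

**Lemma 3.** *For suitable $M$, $s$ and $\theta$, the following hold.*

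*(a) Some offline policy has $H(Y^*)<nr$ and $\ l'\,\mathbb E|Y^*|/n\ge(1-\sigma)\Psi-4$.*

*(b) Every real-time policy satisfies*
$$l'\,\frac{\mathbb E|Y|}n\le\Big(1+\frac3L\Big)\frac{I(X;Y)}{n\rho}+1.\tag{17}$$

*Proof.* Write $o_\theta(1)$ for terms that vanish as $\theta\to\infty$ with the other parameters fixed, uniformly over policies.

(a) Exactly one strand at each node is part of the first strand of the root. In each window, output the codeword of that strand. This defines a joint law of $(X,Y^*)$ with $Y^*\le X$, and hence an offline policy. The output is determined by $\Pi$ and the content of one root strand, so
$$H(Y^*)\le H(\Pi)+M^{k-1}\theta=n(\rho+o_\theta(1)).$$

By Lemma 2(a), $\mathbb E|Y^*|/n\ge\sum_j\tau_j\delta_j-o_\theta(1)$. For $x\in[l_{j+1},l_j]$ we have $\ell_j\le x/(1-\sigma)+1$. Comparing the sum with an integral and changing variables gives
$$l'\sum_j\tau_j\delta_j\ge(1-\sigma)\int_3^l(1-e^{-\Lambda/x})\,dx\ge(1-\sigma)\Psi-3.$$

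(b) Let $Y_v$ be the output in the window of $v$. At each node draw replicas of $W_v$ given $Y_v$, with fresh randomness, and form the set $\mathcal E_v$ of Lemma 2. For $v$ of level $j$, put $x_v=|\mathcal E_v|/\ell_j$. Call an atom *exposed* if it belongs to a strand in some $\mathcal E_v$.

We summarise the policy by one random level $J$. Given the $x_v$, choose a uniform leaf and climb towards the root, stopping at each node $v$ with probability $x_v$. Let $J$ be the level at which we stop. If we never stop, put $J=k+1$, with $\ell_{k+1}=\tau_{k+1}=0$. We bound both the leakage and the grid energy in terms of $\mathbb E\ell_J$.

*Step 1: exposed atoms are leaked.* Let $O$ consist of $Y$, $\Pi$ and all the replicas. The replicas depend on $(Z,\Pi)$ only through $Y$, and $\Pi$ is independent of $Z$. Hence
$$I(Z;O)=I(Z;Y\mid\Pi)\le I(Z,\Pi;Y)=I(X;Y).$$
An atom lies in at most one strand per level. So $O$ determines a list of at most $ks$ values that contains the atom's value whenever it is exposed. The list form of Fano's inequality and the independence of the atoms give
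$$I(X;Y)\ge\theta\,\mathbb E[\#\text{exposed atoms}]-\ell_1M^{k-1}\ln(2ks).\tag{18}$$

*Step 2: a real-time policy cannot keep exposing the same atoms.* Let $f_{v,i}$ be the fraction of the atoms of strand $i$ at $v$ that were not exposed at a lower level. Let $g_v$ be the probability, given all the $x$'s, that a climb from a uniform leaf below $v$ reaches $v$. Both equal $1$ at the leaves. At other nodes, summing over children,
$$f_{v,i}=\frac1M\sum_{v'}f_{v',\pi_{v'}(i)}\mathbf 1\{\pi_{v'}(i)\notin\mathcal E_{v'}\},\qquad g_v=\frac1M\sum_{v'}(1-x_{v'})g_{v'}.$$

Because the policy is real-time, the injections that form level $j$ are independent of the atoms together with all injections, outputs and replicas of lower levels. Conditionally on these, $f_{v,i}$ is an average of $M$ independent variables in $[0,1]$. Its conditional variance is at most $1/M$. Its conditional mean differs from $g_v$ by at most $\frac1M\sum_{v'}\max_{i'}|f_{v',i'}-g_{v'}|$. Induction on the level gives
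$$\mathbb E\max_i|f_{v,i}-g_v|\le k\ell_1/\sqrt M .$$

Counting each atom at its first exposure,
$$\#\text{exposed atoms}=\sum_jM^{j-1}\sum_{v\text{ of level }j}\ \sum_{i\in\mathcal E_v}f_{v,i}.$$
Also $\Pr(J=j)=M^{j-k}\sum_{v\text{ of level }j}\mathbb E[x_vg_v]$. Hence the expected count is at least $M^{k-1}(\mathbb E\ell_J-k^2\ell_1^2/\sqrt M)$. With (18),
$$\mathbb E\ell_J\le\frac{I(X;Y)}{n\rho}+\frac{k^2\ell_1^2}{\sqrt M}+o_\theta(1).\tag{19}$$

*Step 3: grid energy requires exposure.* The $W_v$ of one level are independent, so the sum of $I(W_v;Y_v)$ over that level is at most $I(X;Y)$. Let $v_j$ be the level-$j$ node above the random leaf, with $v_1$ the leaf itself. Summing (15) over all windows gives
$$\frac{\mathbb E|Y|}n\le\sum_j\tau_j\,\mathbb E\min\{1,2\Lambda x_{v_j}\}+ke^\Lambda\frac{I(X;Y)}n+\frac{e^\Lambda}s+o_\theta(1).\tag{20}$$

For $\gamma\in[0,1]$ we have $\min\{1,y\}\le1-\gamma+\gamma y$. Taking $\gamma=\prod_{i<j}(1-x_{v_i})$ shows that
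$$\mathbb E\min\{1,2\Lambda x_{v_j}\}\le\Pr(J<j)+2\Lambda\Pr(J=j).$$
The first sum in (20) is therefore at most
$$\mathbb E\Big[\sum_{j>J}\tau_j+2\Lambda\tau_J\Big]\le(1+2\Lambda\sigma)\frac{\mathbb E\ell_J}{l'}\le\Big(1+\frac2L\Big)\frac{\mathbb E\ell_J}{l'}.$$

Our choice of $\Lambda$ gives $l'ke^\Lambda\le1/(\rho L)$. Combining (19) and (20), and taking $M$, $s$ and then $\theta$ large, proves (17). $\blacksquare$

*Proof of the lower bounds in Theorem 1.* Concatenate independent copies of the block and shift by a uniform random phase. The result is a function of a stationary irreducible finite Markov chain, so it is stationary and ergodic.

Let $\mu\le1$ be its mean, let $y^*=\mathbb E|Y^*|/n$, and put $P=\mu-y^*$. Lemma 3(a) gives $\mathcal R(P)<r$.

Now take any real-time policy for this process. Conditioning on the phase cannot increase the leakage, since the output depends on the phase only through the load. Given the phase, the blocks are independent. The total leakage is then at least the sum of the block leakages, and the policy induced on each block is real-time. Since (17) is linear, it holds for long-run averages.

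A policy of power at most $cP$ draws from the grid an average of at least $\mu-cP\ge cy^*-(c-1)$. Hence
$$\Big(1+\frac3L\Big)\frac{\mathcal I(cP)}\rho\ge c(1-\sigma)\Psi-(c-1)l-4c-1.\tag{21}$$

For fixed $c>1$, take $l=L/\ln c$, so that $\Lambda\sim L$. The right side of (21) is
$$\int_0^l(1-ce^{-\Lambda/x})\,dx-O(1)\ \sim\ L\int_0^{1/\ln c}(1-ce^{-1/x})\,dx=\kappa(c)L .$$
For the last equality, let $z$ be uniform on $(0,1/c)$. The integrand is $\Pr(1/\ln(1/z)>x)$, so the integral is the mean of $1/\ln(1/z)$. This proves (3).

For $c=1+r^\alpha$, take $l=r^{-\alpha}$. Then $(c-1)l=1$, $\Lambda\sim(1-\alpha)L$, and
$$\Psi=\Lambda\big(\ln(l/\Lambda)+O(1)\big)\sim\alpha(1-\alpha)L^2 .$$
This proves (2). Since $\Gamma_1\ge\Gamma_{1+\sqrt r}$, it also proves (1). $\blacksquare$

## IV. Continuous Input Loads

The bound (11) involves the number of levels only through $K$. This allows us to quantize.

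*Proof of Theorem 2.* The lower bounds follow from Theorem 1. For the upper bounds, fix an offline policy with $I_n\le r$. If $P_n=0$, it is the real-time policy $\mathbf Y=\mathbf X$. So assume $P_n>0$.

For a step size $\Delta$, use the bits $A=\mathbf 1\{X\ge m\Delta\}$ and $B=\mathbf 1\{Y^*\ge m\Delta\}$ for $1\le m\le m_0$, each with weight $\Delta$. Since the means are finite, we can take $m_0$ so large that quantizing and truncating the load cost power at most $2N\Delta$. The policy of Section III-B then uses power at most $P(b)+2N\Delta$, and
$$P^*\le P_n+N\Delta,\qquad K\le P_n/\Delta+N .$$

A nonnegative integer variable of mean $x$ has entropy at most $\ln(e(1+x))$ [12]. Applying this to the differences of the quantized values, and using concavity, gives
$$\tfrac1nH(A)\le\tfrac1nI(A;B)+\tfrac1nH(A\mid B)\le r+N\ln\big(e(1+K/N)\big).\tag{22}$$

For $c>1$, choose $c'\in(1,c)$ and $\Delta=(c-c')P_n/((c+2)N)$. Then $K$ is bounded by a constant. The policy used for (3), with factor $c'$, has power at most $cP_n$ and leakage at most $rL\,\mathbb E[1/\lambda_b]+O(r)$. Let $\beta\to0$ and $c'\to c$.

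For $c=1$, take $\Delta=rP_n/N$, so that $K=O(1/r)$, and draw $b$ uniformly from $(0,b_1]$. By (5) and (12), the power is at most $(1+3r)P_n$. For $b\ge r$ use (11) with $a=r^2$. For $b<r$ use $H_b\le\frac1nH(A)=O(L)$, which follows from (22). The average leakage is at most
$$\frac{2rL^2}{(1-2\beta)^2}+O(rL).$$

To remove the excess power, with probability $6r$ we instead output the load quantized with step $P_n/(4N)$. This policy uses power at most $P_n/2$ and leaks $O(1)$ by (22). The mixture has power at most
$$\big[(1-6r)(1+3r)+3r\big]P_n\le P_n,$$
and its leakage is larger by only $O(r)$. Let $\beta\to0$. $\blacksquare$

## V. Numerical Results

The constant in (3) equals $cE_1(\ln c)$, where $E_1$ is the exponential integral. The table compares it with the constant guaranteed by the simpler rule of Remark 2.

| $c$ | 1.01 | 1.1 | 2 | 10 |
|---|---|---|---|---|
| $\kappa(c)$ | 4.08 | 2.05 | 0.757 | 0.324 |
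| $1/\ln c$ | 100.5 | 10.5 | 1.44 | 0.434 |

As $c\to\infty$ the ratio of the two tends to one, so the simpler rule is nearly optimal in the worst case when power is plentiful. As $c\downarrow1$, $\kappa(c)\sim\ln\frac1{c-1}$. This slow divergence accounts for the second logarithm in (1).

## VI. Conclusions

For arbitrary loads on fixed finite alphabets, we have found the exact worst-case relation at low leakage between the privacy-power function and the rate-distortion function. Real-time operation costs a factor $\frac14\ln^2(1/r)$ at equal power, and a factor $\kappa(c)\ln(1/r)$ at $c$ times the power. The second law also holds for real-valued loads of finite mean.

These are worst-case results under an average power constraint, and a particular load may lose much less. Our policies need the load distribution and an offline policy, and we make no claim about their computational cost. The leading constant at equal power for real-valued loads remains open, as does the exact constant for multiple EMUs.
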